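# How many observations does the edge-count test need to detect a change of scale?

Claude

*Autonomous unpublished manuscript*

## Abstract

The edge-count test of Friedman and Rafsky is consistent in every fixed dimension, yet it misses differences in scale when the dimension $d$ is high. Chen and Friedman traced this failure to a packing number of order $2^d$. We find the exact exponential sample size at which power returns, for the $k$-MST on two Gaussian samples whose standard deviations have a fixed ratio $\sigma>1$. The answer is not the packing number, and it depends on which sample is larger. If the less dispersed sample has the larger share, every exponential rate suffices. If the samples have equal sizes, there is a sharp threshold, which is below $1.15^d$ for every $\sigma$. If the more dispersed sample has the larger share, the threshold grows like $(\sigma-1)^{-d/2}$ as $\sigma\downarrow1$, and $2^d$ observations can leave the test with no power. One explicit function gives all of these thresholds, as well as that of the weighted edge-count test.

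## 1 Introduction

Many two-sample tests start from a similarity graph on the pooled observations. Friedman and Rafsky (1979) used the minimum spanning tree (MST), or the union of $k$ successive ones ($k$-MST), and rejected the null hypothesis when few edges join the two samples. Henze and Penrose (1999) proved that this edge-count test on the MST is consistent in fixed dimension. The local power of such tests in fixed dimension was studied by Bhattacharya (2019, 2020) and Kanekar (2025).

Chen and Friedman (2017) observed that the test can fail against scale alternatives in high dimension. The more dispersed sample forms an outer layer, and its points attach to the inner layer instead of to each other. To indicate how many observations would repair this, they estimated the number of points that fit on the unit sphere at mutual distance one, which is $2^{d+o(d)}$. The explanation is restated in the review of Chen (2026a). It motivated their generalized edge-count test, which was followed by the weighted edge-count test of Chen, Chen and Su (2018).

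Two lines of work come closest to making this picture rigorous. Biswas, Mukhopadhyay and Ghosh (2014) and Sarkar, Biswas and Ghosh (2020) let $d\to\infty$ with the sample sizes fixed. Every outer point then becomes a leaf of the MST, and the latter paper proves that the power tends to zero when the outer sample is larger by a sufficient factor. Chen (2026b) takes $d$ proportional to the logarithm of the sample size, as we do. That paper locates the nearest neighbor of a Gaussian point under the null hypothesis, shows that mutual neighbors are rare, and derives the local power of the generalized test on the directed nearest neighbor graph for balanced samples and $\sigma\to1$.

These results do not say where the edge-count test passes from failure to success against a fixed scale alternative. To our knowledge, the packing number has not been compared with the true answer. We determine that answer here. For equal sample sizes it is decided by about $\sqrt N$ atypical edges among $N$ observations. The usual approximation of a spanning tree by a nearest neighbor graph, up to $o(N)$ edges, is therefore too coarse, and we need a description of the $k$-MST that is accurate to $o(\sqrt N)$ edges.

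Section 2 formulates the problem and Section 3 defines the critical sample sizes. Section 4 gives the main theorem, which compares the three tests. Section 5 describes the graph and proves that theorem. We discuss its scope in Section 6. The longer proofs are in Appendix A.

## 2 The problem

We observe independent samples $\mathbf X_1,\dots,\mathbf X_n\sim\mathcal N(0,I_d)$ and $\mathbf Y_1,\dots,\mathbf Y_m\sim\mathcal N(\mu,\sigma^2I_d)$. Let $N=n+m$ and $v=\sigma^2$. Throughout, $\sigma>1$ and $k\ge1$ are fixed, and
$$
d\to\infty,\qquad \frac{\log N}{d}\to c\in(0,\infty),\qquad \frac nN\to p\in(0,1),\qquad \|\mu\|^2=o(d). \tag{1}
$$
We put $q=1-p$.

Let $G=T_1\cup\dots\cup T_k$ be the Euclidean $k$-MST of the pooled sample. Here $T_j$ is the minimum spanning forest of the complete graph after deleting the edges of $T_1,\dots,T_{j-1}$. We will see that these forests are spanning trees with probability tending to one.

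Let $R_0$, $R_1$ and $R_2$ count the edges between the samples, within sample $\mathbf X$, and within sample $\mathbf Y$. We write $\mathbf E$ and $\mathbf{Var}$ for moments under the permutation null distribution, and $o_P$ refers to the sampling distribution. The three tests are as follows.

- The *edge-count test* rejects for small $Z_0=(R_0-\mathbf ER_0)/\sqrt{\mathbf{Var}R_0}$.
- The *weighted test* rejects for large $Z_w$, the standardized value of $R_w=\{(m-1)R_1+(n-1)R_2\}/(N-2)$.
- The *generalized test* rejects for large $S$, the squared Mahalanobis distance of $(R_1,R_2)$ from its permutation mean.

When $|G|=k(N-1)$, we have $\mathbf ER_0=2knm/N$ and $\mathbf ER_w=k(n-1)(m-1)/(N-2)$. Hence
$$
R_0-\mathbf ER_0=\frac{km(m-n)}N-R_2+(kn-R_1)-k, \tag{2}
$$
$$
R_w-\mathbf ER_w=\frac{(n-1)R_2-(m-1)(kn-R_1-k)}{N-2}. \tag{3}
$$

The term $kn-R_1$ will turn out to be negligible. By (2), the edge-count test then succeeds when $R_2$ exceeds the imbalance term by much more than $\sqrt N$. When $n=m$, it is enough that a vanishing fraction of the outer points be linked to each other. When $m/n$ has a limit above one, a positive fraction is needed.

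## 3 The critical sample sizes

Write $Q(x)=\|x\|^2/d$. We call $Q(x)$ the *radius* of $x$ and $Q(x-z)$ the *length* of the edge $xz$. Both are squared and normalized quantities. Let
$$
I(x)=\tfrac12(x-1-\log x).
$$
For $b,s>0$ and $0<r<s+b$, let $t=t_b(s,r)\in(0,1)$ solve $t^2s+bt=r$, and put
$$
H_b(s,r)=I(t)+\frac{(1-t)^2s}{2b}.
$$
Put $H_b(s,r)=0$ for $r\ge s+b$. A draw from $\mathcal N(0,bI_d)$ falls within length $r$ of a given point of radius $s$ with probability $e^{-dH_b(s,r)+o(d)}$. This is the standard lower-tail exponent of the noncentral chi-square distribution, which is also used by Chen (2026b).

Define $r_c(s)$ by $H_1(s,r_c(s))=c$. It is the length from a point of radius $s$ to its nearest neighbor in sample $\mathbf X$. Let
$$
\Delta(s)=\{H_v(s,r_c(s))-c\}_+,\qquad D=D(c)=\min_{s>0}\{I(s/v)+\Delta(s)\}. \tag{4}
$$
The first term in the minimum is the cost for an outer point to have radius $s$. The second is the cost for another outer point to come closer to it than the inner sample does.

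**Lemma 3.1.** *There is a number $c_1\in(0,\infty)$ such that $D(c)/c$ decreases continuously and strictly from $\infty$ to $0$ on $(0,c_1]$, and $D(c)=0$ for $c\ge c_1$. For $c>c_1$ we have $H_v(v,r_c(v))<c$.*

The proof is in Appendix A.2. For $1/2\le\gamma<1$, let $c_\gamma$ be the unique solution of
$$
D(c)=(1-\gamma)c .
$$
Then $c_\gamma$ increases strictly with $\gamma\in[1/2,1]$. It depends on $\sigma$, but not on $k$ or $p$.

**Theorem 3.2.**

1. *For every $\sigma>1$, $c_{1/2}<\log1.15$.*
2. *As $\sigma\downarrow1$,*
$$
c_\gamma\sim\frac{(\sigma-1)^2}{3(\sqrt{2-\gamma}-1)^2}\quad(\gamma<1),\qquad c_1=\frac12\log\frac1{\sigma-1}+o(1).
$$
3. *As $\sigma\to\infty$,*
$$
c_{1/2}\to\frac13\log\frac54,\qquad c_1\to\frac12\Big(\log\frac{1+\sqrt5}2+2-\sqrt5\Big).
$$

The proof is in Appendix A.3.

## 4 Power comparison

**Theorem 4.1.** *Under (1), the following limits hold in probability.*

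1. *If $(n-m)/\sqrt N\to\infty$, then $Z_0\to-\infty$ for every $c$.*
2. *If $(m-n)/\sqrt N\to\theta\in\mathbb R$, then $Z_0\to\theta\sqrt k$ for $c<c_{1/2}$, and $Z_0\to-\infty$ for $c>c_{1/2}$.*
3. *If $m-n=N^{\gamma+o(1)}$ with $1/2<\gamma\le1$, then $Z_0\to+\infty$ for $c<c_\gamma$, and $Z_0\to-\infty$ for $c>c_\gamma$.*
4. *For every $p$, $Z_w\to0$ for $c<c_{1/2}$, and $Z_w\to+\infty$ for $c>c_{1/2}$.*
5. *For every $p$ and $c$, $S\to\infty$.*

*Consequently, for the permutation tests of any level $\alpha\in(0,1/2)$, the power tends to one in cases 1 and 5. In case 2 with $\theta=0$, and in cases 3 and 4, it tends to zero below the stated threshold and to one above it.*

The proof is in Section 5.3. Table 1 gives the base of the critical sample size in each case.

**Table 1.** The base $B$ of the critical sample size $B^{d+o(d)}$. The column $\sigma=1.1$ is a numerical solution of the defining equations and is not used in any proof.

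| Test and design | $B$ | $\sigma\downarrow1$ | $\sigma=1.1$ | $\sigma\to\infty$ |
|---|---|---|---|---|
| $S$, any $p$; $R_0$, $p>1/2$ | $1$ | $1$ | $1$ | $1$ |
| $R_w$, any $p$; $R_0$, $n=m$ | $e^{c_{1/2}}$ | $\approx1+6.6(\sigma-1)^2$ | $1.03$ | $1.077$ |
| $R_0$, $p<1/2$ | $e^{c_1}$ | $\sim(\sigma-1)^{-1/2}$ | $3.3$ | $1.130$ |

**Remark 4.2.** The packing number is neither necessary nor sufficient. With $n=m$, a sample of size $1.15^d$ detects every fixed $\sigma>1$. With $p<1/2$ and $\sigma$ close to one, the power at $N=2^d$ tends to zero.

**Remark 4.3.** With $n=m$, the threshold tends to zero as $\sigma\downarrow1$ but has a positive limit as $\sigma\to\infty$. There is thus a range of exponential sample sizes at which the edge-count test detects a small change of scale and misses a large one.

## 5 Asymptotics

### 5.1 Orienting the $k$-MST

The following lemma is deterministic. It bounds the edges of the $k$-MST by means of paths that move toward a small set. Inward paths also define the radial spanning tree of Baccelli and Bordenave (2007). Here they must avoid the edges taken by earlier trees.

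**Lemma 5.1.** *Consider finitely many points with distinct edge lengths, a real function $L$ on the points, and a subset $M$. Suppose that for every $x\notin M$ there are at least $k$ points $z$ with*
$$
L(z)<Q(x-z)\le L(x). \tag{5}
$$
*Then all but at most $3^k|M|$ edges of $G$ can be oriented so that:*

- *every edge $x\to z$ has length at most $L(x)$;*
- *every point has out-degree at most $k$, with equality for all but at most $3^k|M|$ points.*

*Proof.* We construct sets $M=M_1\subset M_2\subset\cdots$ and orient the forests in turn. Suppose that each edge of $T_1,\dots,T_{j-1}$ is either oriented as required or has both ends in $M_j$, and that all out-degrees are at most $j-1$.

Take $x\notin M_j$ and $z$ satisfying (5). If $xz$ belongs to an earlier forest, then it is oriented, since $x\notin M_j$. It cannot be oriented $z\to x$, since its length exceeds $L(z)$. So at most $j-1<k$ such edges have been used, and one is still available. Repeat this step from its other end. As $L$ strictly decreases, we obtain a path of available edges from $x$ to $M_j$, all of length at most $L(x)$.

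Now build $T_j$ by Kruskal's algorithm. Leave an edge unoriented if it merges two clusters that both meet $M_j$. There are fewer than $|M_j|$ such edges. By induction over the merges, the other edges connect each point of a cluster meeting $M_j$ to exactly one point of $M_j$. Orient them toward that point.

The cluster of $x\notin M_j$ meets $M_j$ once the edges of length at most $L(x)$ have been processed. So $x$ receives exactly one out-edge, of length at most $L(x)$. Points of $M_j$ receive none. Add the ends of the unoriented edges to $M_j$ to form $M_{j+1}$. Then $|M_{j+1}|\le3|M_j|$, and the bounds follow. ∎

### 5.2 The edge counts

**Theorem 5.2.** *Under (1):*

1. *The maximum degree of $G$ is $o_P(N)$, and $|G|=k(N-1)$ with probability tending to one.*
2. *If $D<c/2$, then $R_2=N^{1-D/c+o_P(1)}$. If $D=c/2$, then $R_2\le N^{1/2+o_P(1)}$. If $D>c/2$, then $R_2=o_P(\sqrt N)$.*
3. *$kn-R_1=o_P(R_2+\sqrt N)$.*
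4. *$R_2/m\to0$ in probability if $c<c_1$, and $R_2/m\to k$ if $c>c_1$.*

The proof is in Appendix A.5. Part 4 identifies $e^{c_1d}$ as the sample size at which typical outer points begin to attach to each other.

### 5.3 The null distribution and the proof of Theorem 4.1

The normal limit of Zhu and Chen (2024) for $Z_w$ assumes that the sum of squared degrees is $o(|G|^{3/2})$. For unions of trees, the degree bound in Theorem 5.2 is enough.

**Lemma 5.3.** *Let $G$ be a union of $k$ edge-disjoint spanning trees with maximum degree $o(N)$, and let $n/N\to p\in(0,1)$. Then*
$$
\mathbf{Var}R_w\sim kp^2q^2N,\qquad \mathbf{Var}R_0=(4+o(1))kp^2q^2N+o\big((m-n)^2\big),\qquad \mathbf{Var}R_1=o(N^2).
$$
*Under the permutation null distribution, $Z_w$ is asymptotically standard normal, and so is $Z_0$ if $m-n=O(\sqrt N)$.*

The proof is in Appendix A.6.

*Proof of Theorem 4.1.* By (2), (3), Theorem 5.2 and Lemma 5.3,
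$$
Z_0=\frac{km(m-n)/N-R_2+o_P(R_2+\sqrt N)}{(2+o_P(1))pq\sqrt{kN}+o_P(|m-n|)},\qquad
Z_w=\frac{pR_2+o_P(R_2+\sqrt N)}{(1+o_P(1))pq\sqrt{kN}}.
$$
Case 1 is immediate. By Lemma 3.1 and Theorem 5.2, $R_2/\sqrt N$ tends to $0$ for $c<c_{1/2}$ and to $\infty$ for $c>c_{1/2}$. This gives cases 2 and 4.

In case 3, $R_2/(m-n)\to0$ for $c<c_\gamma$. If $c>c_\gamma$ and $\gamma<1$, then $R_2/(m-n)\to\infty$. If $c>c_1$, then $R_2\sim km$, so the numerator of $Z_0$ is asymptotic to $-2kpqN$ while the denominator is $o_P(N)$.

For case 5, the permutation covariance matrix of $(R_1,R_2)$ is invertible unless $G$ is regular or a star (Chen and Friedman, 2017). Theorem 5.2(1) excludes both, because $2k(N-1)/N$ is not an integer for large $N$. Then $S\ge(R_1-\mathbf ER_1)^2/\mathbf{Var}R_1\to\infty$, since $R_1\sim kpN$ and $\mathbf ER_1\sim kp^2N$.

When a statistic diverges, Chebyshev's inequality (or $\mathbf ES=2$) shows that its permutation $p$-value tends to $0$ or $1$. When $Z_0$ or $Z_w$ tends to zero, Lemma 5.3 shows that the $p$-value tends to $1/2$. ∎

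## 6 Discussion

Chen and Friedman's conclusion that the edge-count test needs exponentially many observations is correct when the outer sample is at least as large as the inner one. The exponent, however, comes from a competition between two noncentral chi-square tails. It is also sensitive to the design: an imbalance of $N^{1/2+\epsilon}$ lowers it to zero in one direction and strictly raises it in the other. The weighted test removes this sensitivity but retains the threshold $c_{1/2}$. The generalized test has no exponential threshold.

Our results concern isotropic Gaussian samples and fixed $k$, and they leave open the behavior at $c=c_\gamma$. They do not give subexponential factors, which can matter greatly in moderate dimension. For example, Chen and Friedman report that the edge-count test mostly fails at $d=100$, $n=m=1000$ and $\sigma=1.1$, although $\log N/d>c_{1/2}$ there. Table 1 should not be read as a finite-sample prescription.

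## References

Baccelli, F. and Bordenave, C. (2007). The radial spanning tree of a Poisson point process. *Ann. Appl. Probab.* 17, 305–359.

Bhattacharya, B. B. (2019). A general asymptotic framework for distribution-free graph-based two-sample tests. *J. R. Stat. Soc. B* 81, 575–602.

Bhattacharya, B. B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. *Ann. Statist.* 48, 2879–2903.

Biswas, M., Mukhopadhyay, M. and Ghosh, A. K. (2014). A distribution-free two-sample run test applicable to high-dimensional data. *Biometrika* 101, 913–926.

Chen, H. (2026a). Cursive: the trace from the curse of dimensionality. arXiv:2609.08610.

Chen, H. (2026b). Dimension changes the scale-signal channel in nearest-neighbor two-sample testing. arXiv:2610.41271.

Chen, H., Chen, X. and Su, Y. (2018). A weighted edge-count two-sample test for multivariate and object data. *J. Amer. Statist. Assoc.* 113, 1146–1155.

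Chen, H. and Friedman, J. H. (2017). A new graph-based two-sample test for multivariate and object data. *J. Amer. Statist. Assoc.* 112, 397–409.

Chu, L. and Chen, H. (2019). Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data. *Ann. Statist.* 47, 382–414.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75, 261–277.

Friedman, J. H. and Rafsky, L. C. (1979). Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests. *Ann. Statist.* 7, 697–717.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 5, 361–374.

Henze, N. and Penrose, M. D. (1999). On the multivariate runs test. *Ann. Statist.* 27, 290–298.

Kanekar, R. R. (2025). Power properties of the two-sample test based on the nearest neighbors graph. arXiv:2504.10719.

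Sarkar, S., Biswas, R. and Ghosh, A. K. (2020). On some graph-based two-sample tests for high dimension, low sample size data. *Mach. Learn.* 109, 279–306.

Zhu, Y. and Chen, H. (2024). Limiting distributions of graph-based test statistics on sparse and dense graphs. *Bernoulli* 30, 770–796.

## Appendix A Proofs

### A.1 Large deviations

Let $Z\sim\mathcal N(\nu,bI_d)$ with $\|\nu\|^2=o(d)$, and let $y$ be deterministic with $Q(y)\to s>0$. Write $Z-\nu$ as $\xi\sqrt d\,y/\|y\|$ plus an orthogonal vector of radius $h$. The variables $\xi\sim\mathcal N(0,b/d)$ and $h\sim b\chi^2_{d-1}/d$ are independent, with joint large deviation rate $\xi^2/(2b)+I(h/b)$ at speed $d$. The shift $\nu$ changes bounded radii and lengths by $o(1)$. Therefore $(Q(Z),Q(Z-y))$ satisfies the large deviation principle with good rate function
$$
J_b(s;u,r)=\frac12\Big(\frac ub-1-\log\frac hb\Big),\qquad h=u-\frac{(s+u-r)^2}{4s},
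$$
where $J_b=\infty$ if $h\le0$. This holds along every such sequence $y$, so the resulting estimates are locally uniform in $s$.

The radius $Q(Z)$ alone has rate $I(u/b)$. The sum $I(s/b)+J_b(s;u,r)$ is symmetric in $s$ and $u$, and $J_v-J_1=I(u/v)-I(u)$.

For $r<s+b$, minimize the strictly convex function $\xi^2/(2b)+I(h/b)$ over the convex set $(\sqrt s-\xi)^2+h\le r$. With $t=t_b(s,r)$, the unique minimizer is $\xi=(1-t)\sqrt s$, $h=bt$, and the Lagrange multiplier is $\lambda_b=(1-t)/(2bt)$. So the minimum is $H_b(s,r)$, attained at length $r$ and radius
$$
u=(1-t)^2s+bt. \tag{6}
$$
We have $H_b(s,r)=H_1(s/b,r/b)$, and the envelope theorem gives
$$
\partial_rH_b=-\lambda_b,\qquad \partial_sH_b=\lambda_bt_b,\qquad \partial_bH_b=\frac{1-t_b}{2b}\Big(1-\frac{(1-t_b)s}b\Big). \tag{7}
$$

It follows that $r_c'(s)=t_1>0$ and $\frac{d}{ds}H_v(s,r_c(s))=\lambda_v(t_v-t_1)<0$. Thus $\Delta$ is nonincreasing, and strictly decreasing where it is positive. In particular, the minimum in (4) is attained at some $s\ge v$ with $I(s/v)\le\Delta(v)$.

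### A.2 Proof of Lemma 3.1

Fix $s>0$ and $\kappa\ge1$, and put $f(r)=H_v(s,r)-\kappa H_1(s,r)$ on $(0,s+1]$. We claim that
$$
f(r)\le0\quad\Longrightarrow\quad f<0\text{ on }(0,r). \tag{8}
$$

By (7), $f'=\kappa\lambda_1-\lambda_v$. The multiplier $\lambda_b$ solves $\varrho_b(\lambda_b)=r$, where
$$
\varrho_b(\lambda)=\frac{s}{(1+2\lambda b)^2}+\frac b{1+2\lambda b}
$$
is decreasing. So $f'$ has the sign opposite to that of $\varrho_v(\kappa\lambda_1)-\varrho_1(\lambda_1)$. Put $x=2\lambda_1$ and $\omega=(1+\kappa vx)/(1+x)$. Multiplied by $(1+x)(1+\kappa vx)$, this difference equals
$$
v-1-v(\kappa-1)x-s(\omega-1/\omega).
$$
This expression is positive at $x=0$ and strictly decreasing in $x$, and $x$ decreases in $r$. Hence $f$ is strictly increasing on an initial interval, possibly empty, and decreasing afterwards. Since $f(s+1)>0$, (8) follows.

Let $c<c'$, let $s$ attain the minimum in (4) at $c$, and take $\kappa=1+\Delta(s)/c$. Since $r_{c'}(s)<r_c(s)$, (8) gives $H_v(s,r_{c'}(s))<\kappa c'$. Using the same $s$ at $c'$, we get $D(c')/c'\le D(c)/c$, with strict inequality if $D(c)>0$.

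The function $D$ is continuous, since the minimum can locally be restricted to a compact set. It stays away from zero as $c\downarrow0$. Otherwise the minimizers would tend to $v$ along a sequence, contradicting $H_v(v,v+1)>0$.

Finally, $D(c)=0$ if and only if $H_v(v,r_c(v))\le c$. This holds for large $c$, because
$$
H_v(v,r)-H_1(v,r)\to\tfrac12(\log v+1-v)<0\qquad(r\downarrow0).
$$
Let $c_1$ be the first zero of $D$. The last assertion is (8) with $s=v$ and $\kappa=1$. ∎

### A.3 Proof of Theorem 3.2

*Part 1.* With $t=t_1(s,r_c(s))$, the inequality $\log x\ge1-1/x$ gives
$$
2c+\log\frac{r_c(s)}s=t-1+(1-t)^2s+\log\Big(t+\frac1s\Big)\ge\frac{t\{1-(1-t)s\}^2}{1+ts}\ge0 .
$$
So $r_c(s)\ge e^{-2c}s$. Take $c=\log1.15$ and $s=5v/4$. Then $r_c(s)/v>0.945>305/324$. Since $t_1(5/4,305/324)=5/9$,
$$
I(5/4)+H_v(s,r_c(s))\le\frac12\Big(\log\frac{36}{25}+\frac{17}{324}\Big)<0.2086<\frac{3c}2 .
$$
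Also $I(5/4)<c/2$. Hence $D(c)<c/2$, and Lemma 3.1 gives $c_{1/2}<c$.

*Part 2.* Let $\varepsilon=\sigma-1$ and $c=a\varepsilon^2$ with $a>0$ fixed. As $r\uparrow s+b$, we have $H_b(s,r)\sim(s+b-r)^2/\{4b(b+2s)\}$, locally uniformly in $s$ and $b$. So for $s\to1$,
$$
s+1-r_c(s)\sim\sqrt{12a}\,\varepsilon,\qquad H_v(s,r_c(s))\sim(\sqrt a+1/\sqrt3)^2\varepsilon^2 .
$$
The minimizer in (4) tends to $1$, because $I(s/v)\le\Delta(v)=O(\varepsilon^2)$. Thus $D(c)/c\to(1+1/\sqrt{3a})^2-1$. Equating this limit to $1-\gamma$ and applying Lemma 3.1 gives the first formula.

For the second, take $r=a\varepsilon$. Uniformly in $b\in[1,v]$, we have $t_b(v,r)=a\varepsilon+O(\varepsilon^2)$. By (7),
$$
H_v(v,r)-H_1(v,r)=\frac12\int_1^v\{a\varepsilon-(v-b)+O(\varepsilon^2)\}\,db=(a-1)\varepsilon^2+O(\varepsilon^3).
$$
Hence $r_{c_1}(v)\sim\varepsilon$, and $c_1=H_1(v,r_{c_1}(v))=\frac12\log(1/\varepsilon)+o(1)$.

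*Part 3.* For fixed $c$, we have $r_c(vs)/v\to s$ locally uniformly as $v\to\infty$. Therefore
$$
D(c)\to\min_s\,[\,I(s)+\{H_1(s,s)-c\}_+].
$$
Substituting $s=t/(1-t^2)$ gives
$$
2I(s)+2H_1(s,s)=\frac{3t-2}{1-t^2}+\log\frac{1-t^2}{t^2},
$$
whose derivative in $t$ has the sign of $3t-2$. The minimum is $\log(5/4)$, attained at $s=6/5$, where $H_1(s,s)>0.1$. So $D(c)\to\frac12\log(5/4)-c$ for $c<0.1$, which gives the limit of $c_{1/2}$.

Likewise $H_v(v,r_c(v))\to H_1(1,1)$ for every $c$, so $c_1\to H_1(1,1)$. Evaluate this with $t=(\sqrt5-1)/2$. ∎

### A.4 Two lemmas on the inner layer

Write $t(s)=t_1(s,r_c(s))$. It solves $I(t)+(1-t)^2s/2=c$ and increases with $s$. The function $g(t)=I(t)+(1-t)^2/\{2(2-t)\}$ decreases from $\infty$ to $0$ on $(0,1)$. Define $t_0$ by $g(t_0)=c$, and put $s_0=1/(2-t_0)\in(1/2,1)$ and $r_0=r_c(s_0)$. Then $t(s_0)=t_0$, and direct calculation gives
$$
\frac{r_0}2=t_0s_0=2s_0-1,\qquad 2c=-\log t_0-(1-t_0)s_0,\qquad I(r_0/2)=c+I(s_0). \tag{9}
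$$

By (6), the nearest $\mathbf X$-neighbor of a point of radius $s$ has radius $u(s)=(1-t(s))^2s+t(s)$. Note that $u(s_0)=s_0$, so $J_1(s_0;s_0,r_0)=c$. Moreover, $u(s)\le s$ for $s\ge s_0$. Indeed, $u(s)>s$ means $s<1/(2-t(s))$, which gives $g(t(s))>c$ and hence $t(s)<t_0$.

For $\eta>0$, define the strictly increasing function
$$
\ell(s)=r_c(\max\{s,s_0\})+\eta(1+s).
$$
Fix $K>v$ with $I(K/v)>c$. With probability tending to one, no observation has radius above $K$.

**Lemma A.1.** *There is $s_1\in(0,s_0]$ with $I(s_1)>c/2$ for which the following holds. For every sufficiently small $\eta$, with probability tending to one, each observation $x$ with $Q(x)\ge s_1$ has at least $k$ observations $z$ satisfying (5) for $L=\ell\circ Q$.*

*Proof.* For $s\ge r_0/2$, put $\rho=1-r_0/(2s)$ and
$$
\phi(s)=J_1(s;s,r_0)=I(s)-\tfrac12\log(1-\rho^2).
$$
Then $2\phi'(s)=1-(1-\rho)/\{s(1+\rho)\}$ is increasing, so $\phi$ is convex. We have $\phi(s_0)=c$, and $\phi(r_0/2)>c$ by (9). Let $s_1\in(r_0/2,s_0]$ be the smallest solution of $\phi=c$. Then $\phi\le c$ on $[s_1,s_0]$.

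Since $\phi'(s_1)\le0$, we have $s_1\le(1-\rho)/(1+\rho)$, with $\rho>0$ evaluated at $s_1$. Therefore
$$
I(s_1)\ge I\Big(\frac{1-\rho}{1+\rho}\Big)=-\frac12\log(1-\rho^2)+\log(1+\rho)-\frac\rho{1+\rho}>c-I(s_1),
$$
so $I(s_1)>c/2$.

Let $\bar u(s)=s$ on $[s_1,s_0]$ and $\bar u(s)=u(s)$ on $[s_0,K]$. Let $\bar r(s)=r_c(\max\{s,s_0\})$. On $[s_1,K]$ we have
$$
\bar u(s)\le s,\qquad \bar r(s)<s+\bar u(s),\qquad J_1(s;\bar u(s),\bar r(s))\le c .
$$
The rate $J_1(s;u,r)$ is strictly decreasing in $r<s+u$ wherever it is finite. By compactness, $J_1(s;\bar u(s),\ell(s))<c$ on $[s_1,K]$ for all small $\eta$.

The point $(\bar u(s),\ell(s))$ lies in the closure of the open set $\{(u,r):\ell(u)<r<\ell(s)\}$, because $\ell$ is strictly increasing and $\bar u(s)\le s$. So this set contains a small box on which $J_1<c$, and the same box serves for nearby values of $s$. Take a finite cover of $[s_1,K]$. Given any $x$ with radius in this interval, the number of other points of $\mathbf X$ in its box is binomial with mean at least $e^{ad}$, for some fixed $a>0$. A Chernoff bound and a union bound over $x$ finish the proof. ∎

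The next lemma shows that inner points attach to the outer sample too rarely to matter. Put
$$
D'=\min_{s\ge s_0}\{I(s)+\Delta(s)\},\qquad D''=I\Big(\frac{r_0}{1+v}\Big)-c .
$$

**Lemma A.2.** *We have $I(s_0/v)>D$, $D'>D$ and $D''>\min\{D,c/2\}$.*

*Proof.* Let $\Lambda=I(s_0/v)-I(s_0)>0$. Since $H_v(s_0,r_0)\le J_v(s_0;s_0,r_0)=c+\Lambda$, we have
$$
D\le\Delta(v)\le\Delta(s_0)\le\Lambda<I(s_0/v).
$$

The minimum defining $D'$ is attained at some $s\ge1$. If $\Delta(s)>0$, then $D\le I(s)+\Delta(vs)<D'$. Suppose that $\Delta(s)=0$. By (7), $H_b(1,r_c(1))$ is strictly increasing in $b\ge1$, so $\Delta(1)>0$ and hence $s>1$. Then $D\le I(\max\{s/v,1\})<I(s)=D'$.

For the last inequality, put $w=(v-1)/(v+1)$. By (9),
$$
2D''=2I(s_0)-(2s_0-1)w-\log(1-w),
$$
$$
2(D''-\Lambda)=2I(s_0)+w-\log(1+w)-\frac{2s_0w^2}{1+w}.
$$
As $1/2<s_0<1$, the first expression increases in $w$ and the second decreases. Let $w_0=1-\sqrt{t_0}$. For $w\ge w_0$, (9) gives
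$$
2D''-c\ge2I(s_0)+s_0(1-\sqrt{t_0})\Big(\frac{1+\sqrt{t_0}}2-t_0\Big)>0 .
$$
For $w\le w_0$, use $1/s_0=1+2w_0-w_0^2$ and $-\log\{s_0(1+w_0)\}\ge1-s_0(1+w_0)$ to get
$$
2(D''-\Lambda)\ge w_0(1-s_0)-\frac{2s_0w_0^2}{1+w_0}=\frac{s_0w_0^3(1-w_0)}{1+w_0}>0 .
$$
So either $D''>c/2$ or $D''>\Lambda\ge D$. ∎

### A.5 Proof of Theorem 5.2

Expectations in this subsection refer to the sampling distribution.

*Step 1: orientation.* Apply Lemma 5.1 with $L=\ell\circ Q$ and $M=\{x:Q(x)<s_1\}$, as Lemma A.1 permits. By Markov's inequality,
$$
|M|\le N^{1-I(s_1)/c+o_P(1)}=o_P(\sqrt N).
$$
Let $A$ count the oriented edges from $\mathbf X$ to $\mathbf Y$, and $B$ those from $\mathbf Y$ to $\mathbf Y$. Then
$$
kn-R_1=A+O(|M|),\qquad R_2=B+O(|M|). \tag{10}
$$

*Step 2: degrees.* Let $u_*<1$ solve $I(u_*)=c$. For each $\delta>0$, all radii lie in $[u_*-\delta,K]$ with probability tending to one.

We claim that $r_c(s)<s+u_*$ for every $s$. With $t=t(s)$, put $u'=r_c(s)-s=t-(1-t^2)s$. If $u'>0$, convexity gives
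$$
I(u')\ge I(t)+\frac{1-t}{2t}(1-t^2)s>I(t)+\frac{(1-t)^2s}2=c .
$$
Since $u'<1$, this implies $u'<u_*$, and the claim follows.

Choose $\eta$ and $\delta$ so small that $\ell(s)<s+u_*-\delta$ for $s=1$ and $s=v$. Condition on an observation $z$ with radius in $[u_*-\delta,K]$. Any other observation $x$ has $Q(x)\to s$ and $Q(x-z)-Q(z)\to s$ in probability, uniformly in $z$, where $s$ is $1$ or $v$. So $Q(x-z)\le\ell(Q(x))$ has conditional probability $o(1)$. By Hoeffding's inequality and a union bound, the maximum in-degree is $o_P(N)$. The same then holds for the maximum degree.

Once all degrees are below $N/2-1$, the graph remaining at each stage has minimum degree above $N/2$ and is connected. So each $T_j$ is a spanning tree. This proves part 1.

*Step 3: upper bounds.* Each point has at most $k$ out-edges. The expected number of points of $\mathbf Y$ with radius at most $s_0$ is $Ne^{-dI(s_0/v)+o(d)}$.

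A point of radius $s\in[s_0,K]$ can have an out-edge to $\mathbf Y$ only if another point of $\mathbf Y$ lies within length $\ell(s)$ of it. This has conditional probability at most
$$
\exp[-d\{H_v(s,\ell(s))-c\}_++o(d)].
$$
The exponent converges uniformly to $\Delta(s)$ as $\eta\downarrow0$. Partition $[s_0,K]$ into short intervals and sum. The contribution of these radii to $B$ is at most $Ne^{-d(D-\epsilon)}$ in expectation, and their contribution to $A$ is at most $Ne^{-d(D'-\epsilon)}$. Here $\epsilon>0$ is arbitrary, provided $\eta$ is small and $d$ is large.

An out-edge from a point of radius below $s_0$ has length at most $r_0+2\eta$. Since $\mathbf Y_1-\mathbf X_1\sim\mathcal N(\mu,(1+v)I_d)$ and $r_0<2$, the expected number of between-sample pairs this close is at most $Ne^{-d(D''-\epsilon)}$.

The counts $R_1$ and $R_2$ do not depend on $\eta$. So (10), Markov's inequality and $I(s_0/v)>D$ give
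$$
R_2\le N^{1-D/c+o_P(1)}+o_P(\sqrt N),\qquad |kn-R_1|\le N^{1-\min\{D',D''\}/c+o_P(1)}+o_P(\sqrt N). \tag{11}
$$

*Step 4: lower bound when $D<c/2$.* Let $s\ge v$ attain the minimum in (4). For small $\epsilon>0$, choose $r$ with $H_v(s,r)=c+\Delta(s)+\epsilon<3c/2$. Then $r<r_c(s)$, so both $H_1(s,r)$ and $H_v(s,r)$ exceed $c$. Let $t=t_v(s,r)$, and let $u$ be given by (6) with $b=v$.

We check that points of radii $s$ and $u$ are plentiful in $\mathbf Y$. First, $I(s/v)\le D<c$. Next, $s\ge v$ implies $u\le s$ and $u/v\ge1-t(1-t)\ge3/4$. If $u\ge v$, then $I(u/v)\le I(s/v)<c$. If $u<v$, the bound $I(x)\le(1-x)^2/(4x)$ for $x\le1$ gives
$$
I(u/v)\le\frac{(1-t)^2}3\le\frac23H_v(s,r)<c .
$$

Split $\mathbf Y$ into two halves. Let $W$ count the pairs $(y,z)$, with $y$ in the first half and $z$ in the second, for which $Q(y)$, $Q(z)$ and $Q(y-z)$ are within $\delta$ of $s$, $u$ and $r$. Its mean is
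$$
\bar W=\exp[d\{c-D-\epsilon+O(\delta)+o(1)\}],
$$
which tends to infinity for small $\epsilon$ and $\delta$. In the variance of $W$, only pairs sharing a point contribute. By the symmetry noted in Appendix A.1, the variance divided by $\bar W^2$ is at most
$$
\bar W^{-1}+e^{d\{I(s/v)-c+O(\delta)+o(1)\}}+e^{d\{I(u/v)-c+O(\delta)+o(1)\}} .
$$
This tends to zero for small $\delta$, so $W/\bar W\to1$ in probability.

Given a counted pair $(y,z)$, the expected number of other observations within length $r+\delta$ of $y$ tends to zero. Hence, for all but $o_P(W)$ of the pairs, $z$ is the nearest neighbor of $y$ and $yz\in T_1$. Letting $\delta$ and then $\epsilon$ tend to zero gives $R_2\ge N^{1-D/c+o_P(1)}$. Together with (11) and Lemma A.2, this proves parts 2 and 3.

*Step 5: typical outer points.* If $c<c_1$, then $D>0$ and (11) gives $R_2=o_P(N)$.

Let $c>c_1$, and define $r_*$ by $H_v(v,r_*)=c$. Lemma 3.1 gives $r_*<r_c(v)$. By (6), the unique minimizer for $H_v(v,r_*)$ has radius $v(1-t+t^2)<v$. Therefore we can choose $\delta>0$ and $r\in(r_*,r_c(v))$ such that
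$$
\inf\{J_v(v;u,r'):u\ge v-\delta,\ r'\le r\}>c .
$$
With probability tending to one, a given point of $\mathbf Y$ has radius above $v-\delta$, and within length $r$ of it there are:

- at least $k$ other points of $\mathbf Y$;
- no points of $\mathbf X$;
- no other points of $\mathbf Y$ with radius at least $v-\delta$.

So all but $o_P(m)$ points of $\mathbf Y$ have these properties.

Each $T_j$ contains the shortest unused edge at every point, so $G$ joins every point to its $k$ nearest neighbors. For the points just described, these edges lie within $\mathbf Y$. They are distinct, because each runs from radius above $v-\delta$ to radius below it. Thus $R_2\ge km-o_P(N)$, and (10) gives the reverse inequality. This proves part 4. ∎

### A.6 Proof of Lemma 5.3

Let $(a_{ij})$ be the adjacency matrix and $|G_i|$ the degree of point $i$. The hypothesis gives $\sum_i|G_i|^2=o(N^2)$. For $i\ne j$, put
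$$
\tilde a_{ij}=a_{ij}-\frac{|G_i|+|G_j|}{N-2}+\frac{2|G|}{(N-1)(N-2)} .
$$
This array has zero row sums, and $\sum_{i<j}(\tilde a_{ij}-a_{ij})^2=o(N)$. In particular, $V=\sum_{i<j}\tilde a_{ij}^2\sim kN$.

We use the coupling of Hájek (1960). Order the points at random, and let $U_l$ be the sum of $\tilde a_{ij}$ over pairs among the first $l$ points. If the first $m$ points are labelled $\mathbf Y$, their degrees sum to $|G|+R_2-R_1$, and hence $U_m=R_w-\mathbf ER_w$.

By the zero row sums, the products $\tilde a_e\tilde a_{e'}$ sum to $V$, $-2V$ and $V$ over ordered pairs $(e,e')$ sharing two, one and no points. So for $l\le l'$,
$$
\mathbf E(U_lU_{l'})=V\,\frac{l(l-1)(N-l')(N-l'-1)}{N(N-1)(N-2)(N-3)} .
$$
This gives $\mathbf{Var}R_w\sim kp^2q^2N$. It also shows that $(U_m-U_{m'})/\sqrt N\to0$ in $L^2$, where $m'$ is an independent binomial variable with parameters $N$ and $m/N$.

Now $U_{m'}=\sum_{i<j}\tilde a_{ij}\zeta_i\zeta_j$, where the $\zeta_i$ are independent centered Bernoulli variables. Replacing $\tilde a$ by $a$ changes this sum by $o(\sqrt N)$ in $L^2$. By de Jong (1987), a quadratic form in independent, standardized, uniformly bounded variables is asymptotically normal if its matrix is symmetric with zero diagonal and has operator norm negligible relative to its Frobenius norm. The adjacency matrix of a tree has operator norm at most twice the square root of the maximum degree. So $(a_{ij})$ has operator norm $o(\sqrt N)$, and $Z_w$ is asymptotically standard normal.

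Finally,
$$
R_0=|G|-2R_w+\frac{m-n}{N-2}(R_1-R_2).
$$
The variables $R_w$ and $R_1-R_2$ are uncorrelated, and
$$
\mathbf{Var}(R_1-R_2)=\frac{nm}{N(N-1)}\Big(\sum_i|G_i|^2-\frac{4|G|^2}N\Big)=o(N^2)
$$
(Chu and Chen, 2019). This gives the formula for $\mathbf{Var}R_0$, and the normal limit of $Z_0$ when $m-n=O(\sqrt N)$. Since $R_1=R_w+\frac{n-1}{N-2}(R_1-R_2)$, it also gives $\mathbf{Var}R_1=o(N^2)$. ∎
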